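# THE SIZE OF ODD-HOLE RELAXATIONS OF THE THREE-INDEX ASSIGNMENT POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Qi [2] separated in linear time the facets of the three-index assignment polytope that come from cliques or from 0-1 lifted five-holes. For holes of length $2h+1$ they treated a subclass in $O(n^{h+1})$ steps and suggested that the full class may be harder. We determine how many inequalities a linear relaxation, with arbitrary additional variables, needs in order to imply the full class up to a fixed tolerance $\sigma\in(0,\frac12)$. For $h$ fixed and $n$ large the answer is $n^{(2/3+o(1))h}$, where $o(1)\to0$ as $h\to\infty$. The lower bound also holds for $\sigma=0$ and uses no complexity assumption. For the subclass and any fixed $h$, size $O(n^4\log n)$ suffices at every fixed positive tolerance, whereas an exact description of the polytope it defines needs size $\Omega(n^h)$.

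**Keywords:** Three-index assignment, Odd holes, Extended formulations, Lower bounds

## 1. Introduction

Let $I,J,K$ be disjoint $n$-sets, $R=I\cup J\cup K$ and $S=I\times J\times K$. We regard a triple $s\in S$ also as a subset of $R$. An *assignment* is a 0-1 point of

$$P=\Big\{x\in\mathbb R^S:\ x\ge0,\ \sum\{x_s:s\ni v\}=1\ \ \forall v\in R\Big\},$$

and the convex hull $P_I$ of the assignments is the three-index assignment polytope.

Write $Q_L=Q\cap L$. Let $S^h$ consist of the sets $Q\subseteq R$ with $|Q|=2h+1$ and $1\le|Q_L|\le h$ for $L=I,J,K$. Let $S(Q)$ be the set of triples having at least two elements in $Q$. Balas and Saltzman [3] proved that the lifted odd-hole inequality

$$x(S(Q))\le h,\qquad Q\in S^h,\tag{1.1}$$

defines a facet of $P_I$ when $n\ge\max\{3,h+1\}$. For fixed $h$ there are $\Theta(n^{2h+1})$ such inequalities. If $\mathrm{Odd}(Q)$ is the set of triples meeting $Q$ in one or three elements, then adding the equations indexed by $Q$ gives

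$$2x(S(Q))+x(\mathrm{Odd}(Q))=2h+1,\qquad x\in P.\tag{1.2}$$

Hence no point of $P$ violates (1.1) by more than $\frac12$.

Balas and Qi [2] separated (1.1) in $O(n^3)$ steps for $h=1,2$. For larger $h$ they gave an $O(n^{h+1})$ procedure for the subclass $\bar S^h$ of sets with $\min_L|Q_L|=1$, and they ended by observing that $S^h$ may be more difficult than $\bar S^h$. We ask how much can be gained by replacing (1.1) with any other linear system that does the same work, and whether the two classes then really differ.

For $0\le\sigma<\frac12$ and $\mathcal Q\subseteq S^h$, a *$\sigma$-formulation* of $\mathcal Q$ is a system of linear equations and inequalities, in $x$ and any further variables, whose projection onto the $x$-space contains $P_I$ and satisfies

$$x(S(Q))\le h+\sigma\qquad\forall Q\in\mathcal Q.$$

Its *size* is its number of inequalities. The system may use any valid inequalities, and it need not be symmetric or efficiently constructible. Let $f(n,h,\sigma)$ be the least size of a $\sigma$-formulation of $S^h$.

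The closest earlier results concern the odd-set inequalities of the matching polytope. Rothvoss [17] proved an exponential lower bound for exact formulations, and Braun and Pokutta [5] extended it to close approximations. For odd sets of size $O(h)$, Sinha [18] obtained a bound of the form $\binom n{\alpha h}$ with an unspecified constant $\alpha>0$. For three-dimensional matching polytopes, superpolynomial bounds are due to Avis and Tiwary [1]. None of these results identifies the constant in the exponent for inequalities of bounded length.

In Section 2 we construct, for fixed $h$ and $\sigma>0$, formulations of size $O(n^{(2h+1)/3+3}\log n)$ for $S^h$ and $O(n^4\log n)$ for $\bar S^h$. Section 3 proves an inequality for matchings of a tripartite graph. Section 4 derives from it our main result: for $0\le\sigma<\frac12$, $\delta>0$, every sufficiently large fixed $h$ and all large $n$,

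$$f(n,h,\sigma)\ge n^{(2/3-\delta)h}.$$

At a positive tolerance, then, the system (1.1) can be compressed to about the cube root of its size and no further. In Section 5 we show that an exact description needs size $\Omega(n^h)$, even for $\bar S^h$. All our lower bounds concern the size of linear programs. They are not bounds on the running time of separation algorithms.

We use Yannakakis' factorization theorem in the form given in [4]. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. The *slack matrix* has a row for each $Q\in\mathcal Q$, a column for each assignment $x$, and entries $h+\sigma-x(S(Q))$. If its nonnegative rank is $N$, there is a $\sigma$-formulation of size $N$. Conversely, a $\sigma$-formulation of size $N$ gives nonnegative rank at most $N+1$. The converse follows from Farkas' lemma and remains true when the columns are arbitrary points of the projection.

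For further separation results on $P_I$, see [7] and [11].

## 2. Formulations Built on the Smallest Part

**Theorem 2.1.** *Fix $h$, $m$ and $\sigma\in(0,\frac12)$. The family of all $Q\in S^h$ with $\min_L|Q_L|\le m$ has a $\sigma$-formulation of size $O(n^{m+3}\log n)$.*

Hash functions were used to build extended formulations in [12]. The division of a slack matrix into blocks below follows the protocol viewpoint of [9].

**Proof:** Formulations of several families can be intersected, so it suffices to treat the sets with $|Q_K|=m$. Choose an integer $p\ge2m(2h+1)/\sigma$. By the Chernoff bound and a union bound, there is a list of $O(\log n)$ maps $\pi:R\to\{1,\dots,p\}$ such that any two indices collide under at most a fraction $2/p$ of the maps.

Given $\pi$ and $Q$, call $v\in R$ *marked* if $\pi(v)\in\pi(Q)$, and *false* if it is marked but not in $Q$. If $s$ meets $Q_K$, let $e_\pi(Q,s)$ be the number of false indices in $s$. Otherwise let $e_\pi(Q,s)=0$. The average over the list satisfies $\mathbb E_\pi e_\pi(Q,s)\le2\sigma/m$. By (1.2), twice the slack equals

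$$\mathbb E_\pi\Big[x(\mathrm{Odd}(Q))-1+\sum_se_\pi(Q,s)x_s\Big]+\sum_{s\cap Q_K\ne\emptyset}\Big(\frac{2\sigma}m-\mathbb E_\pi e_\pi(Q,s)\Big)x_s.\tag{2.1}$$

The last sum defines a matrix of nonnegative rank at most $n^3$.

Fix $\pi$. Divide the pairs $(Q,x)$ into blocks according to $Q_K$, the set $\pi(Q)$, and, for each $k\in Q_K$, which of the two partners of $k$ in $x$ are marked. There are $O(n^m)$ blocks, each the product of a set of rows and a set of columns. We show that on each block the bracket in (2.1) can be written as $c_0(Q)+\sum_sc_s(Q)x_s$, where $c_0\ge0$ and $c_s\ge0$ for all triples used by assignments of the block.

First, suppose that some $k\in Q_K$ has both partners marked. A triple through $k$ used in the block either has a false index or lies in $Q$, so its coefficient in the bracket is at least 1. Replacing $-1$ by $-\sum_{s\ni k}x_s$ gives the required form.

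Next, suppose that there is no such $k$. Give the sign $+1$ to $Q_I$, $-1$ to $Q_J$, and $0$ to $R\setminus Q$. Give $k\in Q_K$ the sign $-1$ if its partner in $I$ is marked, and $+1$ otherwise. Let $\tau_s$ be the sum of the signs in $s$. A triple used in the block cannot lie in $Q$, and if it meets $Q$ twice then $\tau_s=0$. Thus $|\tau_s|\le\mathbf 1[s\in\mathrm{Odd}(Q)]$ for these triples. The sum $\tau$ of all signs is odd. After reversing all signs if necessary, $\tau\ge1$. Since $\sum_s\tau_sx_s=\tau$,

$$x(\mathrm{Odd}(Q))-1=(\tau-1)+\sum_s\big(\mathbf 1[s\in\mathrm{Odd}(Q)]-\tau_s\big)x_s,$$

which again gives the required form.

Each block therefore has nonnegative rank at most $n^3+1$. Summing over blocks and maps proves the theorem. ∎

Taking $m=1$ and $m=\lfloor(2h+1)/3\rfloor$ gives the two upper bounds announced in Section 1.

## 3. Matchings of a Complete Tripartite Graph

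Let $m$ be odd. Let $\mathcal M$ be the set of all matchings of the complete tripartite graph on $V=V_1\cup V_2\cup V_3$, where $|V_1|=|V_2|=|V_3|=m$. Write $V(F)$ for the set of nodes covered by $F$, and call the other nodes *exposed*. For odd $t$, let $\mathcal M_t$ be the set of matchings with $t$ exposed nodes. Probability and expectation under the uniform distribution on $\mathcal M_t$ are denoted by $\Pr_t$ and $\mathbb E_t$.

Given $E\in\mathcal M$ and a partition $(A,B,C)$ of $V\setminus V(E)$, the set

$$\mathcal B=\{F\in\mathcal M:\ F\supseteq E,\ \text{all nodes of }A\text{ are exposed, no edge of }F\text{ lies inside }B\}$$

is called a *box* of *weight* $|E|+|A|+\frac12|B|$.

**Theorem 3.1.** *Let $0\le\sigma<\frac12$ and $0<\eta<1$. For every sufficiently large odd $m$ there is a linear functional $\Psi$ on $\mathbb R^{\mathcal M}$ that is nonnegative on the indicator of each box of weight at most $(1-\eta)m$, and negative on*

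$$\ell(F)=\tfrac12(3m-1)+\sigma-|F|.\tag{3.1}$$

The proof rests on three lemmas. As in [17], the functional compares distributions with different numbers of exposed nodes. The first lemma supplies its coefficients. Put $\lambda_0=0.54$.

**Lemma 3.2.** *There is a real odd polynomial $w(z)=\sum_tw_tz^t$, depending only on $\sigma$, of some degree $D$, such that*

$$w^{(a)}(\lambda_0)>0\quad(0\le a\le D),\qquad w'(1)<(1-2\sigma)w(1).$$

**Proof:** Let $\Delta$ be the closed complex disc with centre $\lambda_0$ and radius $\frac12$. The discs $\Delta$ and $-\Delta$ are disjoint. By Runge's theorem, for each $\theta\in(0,1)$ some polynomial $v$ is within $\theta$ of $1$ on $\Delta$ and within $\theta$ of $-1$ on $-\Delta$. Taking the odd part, and then the real parts of the coefficients, we may assume that $v$ is odd and real. We have $v(\lambda_0)>0$ and $|v(1)-1|\le\theta$. Cauchy's estimates give $|v'(1)|\le25\theta$ and $|v^{(a)}(\lambda_0)|/a!\le2^a\theta$ for $a\ge1$.

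The odd function $u(z)=(1.02-z)^{-1}-(1.02+z)^{-1}$ has a positive Taylor coefficient at every odd power of $z$, and

$$u^{(a)}(\lambda_0)/a!\ge0.48^{-a-1}-1>2^a.$$

Let $u_D$ be its Taylor polynomial at $0$ of odd degree $D>\deg v$. Take $D$ so large that $u_D^{(a)}(\lambda_0)/a!>2^a$ for all $a\le\deg v$. Then all derivatives of $w=v+\theta u_D$ up to order $D$ are positive at $\lambda_0$. Moreover, $w(1)\ge1-\theta$ and $w'(1)\le\theta(25+u'(1))$. A small enough $\theta$ completes the proof. ∎

Now fix a box $\mathcal B$ of weight at most $(1-\eta)m$. Put $B_i=B\cap V_i$ and $C_i=C\cap V_i$, with the parts numbered so that $|C_1|\le|C_2|\le|C_3|$. Let

$$T_1=B_1\cup C_1,\qquad T_2=C_2,\qquad T_3=C_3.$$

The weight bound gives $|T_1|\ge m-|E|-|A|\ge\eta m$ and $|C|\ge(1+2\eta)m$. Since $|C_3|\le m$, it follows that

$$|T_1|,|T_2|,|T_3|\ge\eta m,\qquad|T_3|\ge m/3.\tag{3.2}$$

Fix $0<\xi<\eta/4$. Call $F\in\mathcal B$ *thin* if it has at most $\xi m$ edges between some two of $T_1,T_2,T_3$. Divide $\mathcal B$ into *cells*: two matchings lie in the same cell if they have the same edges at $B_3$ and the same edges between $B_2$ and $C_1$. A cell is *thick* if it has a member that is not thin and has at most $D$ exposed nodes.

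In the next two lemmas, $m\to\infty$ with $D,\eta,\xi$ fixed. All estimates are uniform over boxes and cells.

**Lemma 3.3.** *For large $m$, every thick cell $\mathcal C$ satisfies $\sum_tw_t\Pr_t(\mathcal C)\ge0$.*

**Proof:** Delete the ends of the edges that define $\mathcal C$, and let $X_1,X_2,X_3,Y$ be what remains of $T_1,T_2,T_3,B_2$. Note that $X_3=T_3$. Let $a\le D$ be the number of exposed nodes in $A\cup B_3$, which is the same for all members of $\mathcal C$. The members of $\mathcal C$ correspond to the matchings of the graph that has all edges between different sets $X_i$ and all edges between $Y$ and $X_3$.

Suppose that a member exposes $j_0,j_1,j_2,j_3$ nodes of $Y,X_1,X_2,X_3$. Its numbers $g_{ik}$ of edges between $X_i$ and $X_k$ are determined by

$$g_{12}+g_{13}=|X_1|-j_1,\quad g_{12}+g_{23}=|X_2|-j_2,\quad g_{13}+g_{23}=|X_3|-|Y|+j_0-j_3.\tag{3.3}$$

Let $(\gamma_{ik})$ solve (3.3) for $j=0$. Since the cell is thick, $\gamma_{ik}\ge\xi m-D$. Whenever $t=a+\sum j_i$ is odd and at most $D$, the solution of (3.3) is integral and positive. The number of corresponding members is

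$$\binom{|Y|}{j_0}\frac{|X_1|!\,|X_2|!\,|X_3|!}{j_1!\,j_2!\,j_3!\;g_{12}!\,g_{13}!\,g_{23}!}.\tag{3.4}$$

Define $z_1,z_2,z_3>0$ by $z_iz_k=2\gamma_{ik}/m$, and let $z_0=2|Y|/(mz_3)$. These four numbers are bounded in terms of $\xi$. We have $\Gamma(\gamma+1)/g!=(1+o(1))\gamma^{\gamma-g}$ when $\gamma\to\infty$ and $\gamma-g$ is bounded. By (3.3),

$$\prod_{i<k}\gamma_{ik}^{\gamma_{ik}-g_{ik}}=(m/2)^{(j_1+j_2+j_3-j_0)/2}\,z_1^{j_1}z_2^{j_2}z_3^{j_3-j_0}.$$

Hence (3.4) equals

$$\kappa\,(m/2)^{(t-a)/2}\Big(\prod_{i=0}^3\frac{z_i^{j_i}}{j_i!}+o(1)\Big),$$

with $\kappa>0$ independent of $j$. Put $3\lambda=z_0+z_1+z_2+z_3$. The multinomial theorem gives, for odd $t$ with $a\le t\le D$,

$$|\mathcal C\cap\mathcal M_t|=\kappa\,(m/2)^{(t-a)/2}\Big(\frac{(3\lambda)^{t-a}}{(t-a)!}+o(1)\Big).\tag{3.5}$$

The same calculation with $X_i=V_i$, $Y=\emptyset$ and $a=0$ gives, for every fixed odd $t$,

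$$|\mathcal M_t|=\kappa_0\,(m/2)^{t/2}\big(3^t/t!+o(1)\big),\tag{3.6}$$

with $\kappa_0$ independent of $t$. Dividing (3.5) by (3.6), and noting that $\Pr_t(\mathcal C)=0$ for $t<a$, we find

$$\sum_tw_t\Pr\nolimits_t(\mathcal C)=\kappa'\big(w^{(a)}(\lambda)+o(1)\big),\qquad\kappa'>0.$$

Finally, by (3.2) and (3.3),

$$(3\lambda)^2\ge4z_3(z_0+z_1+z_2)=\frac8m\big(|Y|+\gamma_{13}+\gamma_{23}\big)=\frac{8|T_3|}m\ge\frac83.$$

Thus $\lambda\ge\sqrt{8/27}>\lambda_0$. Expanding at $\lambda_0$ and using Lemma 3.2, we get $w^{(a)}(\lambda)\ge w^{(a)}(\lambda_0)>0$. ∎

**Lemma 3.4.** *For large $m$ and odd $t\le D$,*

$$\Pr\nolimits_t(F\in\mathcal B\text{ and }F\text{ is thin})\le100\,\xi\eta^{-2}\Pr\nolimits_{t+2}(\mathcal B).$$

**Proof:** Suppose that $F\in\mathcal B\cap\mathcal M_t$ has at most $\xi m$ edges between $T_i$ and $T_k$. Choose $u\in T_i$ and $v\in T_k$, each covered by an edge that does not join $T_i$ to $T_k$. By (3.2) there are at least $(\eta m/2)^2$ choices. Delete these two edges and insert $uv$. Neither deleted edge is in $E$, and $uv$ has an end in $C$, so the result lies in $\mathcal B\cap\mathcal M_{t+2}$.

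Given $i$, $k$ and the result, we recover $(F,u,v)$ by naming the inserted edge and the two former partners of its ends. This can be done in at most $(\xi m+1)(t+2)^2$ ways. There are three pairs $\{i,k\}$. By (3.6), the probability on the left is therefore at most

$$3\cdot\frac{(\xi m+1)(t+2)^2}{(\eta m/2)^2}\cdot\frac{(9+o(1))m}{2(t+1)(t+2)}\Pr\nolimits_{t+2}(\mathcal B)\le(81+o(1))\,\xi\eta^{-2}\Pr\nolimits_{t+2}(\mathcal B).\qquad∎$$

**Proof of Theorem 3.1:** Define

$$\Psi=\sum\{w_t\mathbb E_t+\beta\,\mathbb E_{t+2}:\ t\text{ odd},\ t\le D\}.$$

On $\mathcal M_t$ we have $\ell=(t-1+2\sigma)/2$. Hence

$$\Psi(\ell)=\tfrac12\big(w'(1)-(1-2\sigma)w(1)\big)+O(\beta D^2),$$

which is negative for a small $\beta>0$ independent of $m$.

Next choose $\xi<\eta/4$ so that $100\,\xi\eta^{-2}\max_t|w_t|\le\beta$. By Lemma 3.3, the thick cells contribute nonnegatively to $\sum_tw_t\Pr_t(\mathcal B)$. In the other cells, every member with at most $D$ exposed nodes is thin. By Lemma 3.4, these cells together contribute at least $-\beta\sum_t\Pr_{t+2}(\mathcal B)$. Thus $\Psi(\mathbf 1_{\mathcal B})\ge0$. ∎

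## 4. A Lower Bound for Arbitrary Formulations

**Theorem 4.1.** *Let $0\le\sigma<\frac12$ and $\delta>0$. There is an $h_0$ such that, for each fixed $h\ge h_0$ and all sufficiently large $n$,*

$$f(n,h,\sigma)\ge n^{(2/3-\delta)h}.$$

The general plan is that of Chan, Lee, Raghavendra and Steurer [6]. We plant a small instance at a place where every factor of the slack matrix looks simple, and then apply a functional that is nonnegative on simple functions. To obtain the sharp exponent, we show that about $n^c$ factors can be approximated simultaneously by nonnegative combinations of boxes of weight about $c$. This takes two lemmas.

Let $c$ be a supermodular function on the subsets of $V$ with $c(\emptyset)=0$. For $F\in\mathcal M$ put

$$\phi(F)=c(V(F))-|F|.$$

On the subsets of a given matching $F$ the function $\phi$ is supermodular, so its maximizers are closed under union. The largest maximizer is called the *core* of $F$.

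**Lemma 4.2.** *If $c(W)\le c_0$ for all $W\subseteq V$, then $\mathcal M$ can be partitioned into boxes of weight at most $c_0$, on each of which the core is constant.*

**Proof:** We use the following form of Edmonds' greedy construction [8].

(∗) *If $d$ is supermodular, $d(\emptyset)=0$ and $d\le d_0$ everywhere, then there is a vector $y\ge0$ of total at most $d_0$ with $y(W)\ge d(W)$ for all $W$.*

Indeed, $\hat d(W)=\max_{W'\subseteq W}d(W')$ is supermodular and nondecreasing. Its increments along any ordering of the ground set form such a vector.

For $E\in\mathcal M$ and $W\subseteq V\setminus V(E)$, let

$$c_E(W)=\max_{E'\subseteq E}\big[c(W\cup V(E'))-|E'|\big]-\max_{E'\subseteq E}\phi(E').$$

Partial maximization preserves supermodularity, so $c_E$ is supermodular. Also $c_E(\emptyset)=0$.

We examine an unknown $F\in\mathcal M$ one edge at a time. We keep a matching $E\subseteq F$ and a vector $y\ge0$ on $V\setminus V(E)$ such that

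$$y(W)\ge c_E(W)\quad\forall W,\qquad|E|+y(V\setminus V(E))\le c_0.\tag{4.1}$$

Initially $E=\emptyset$, and $y$ comes from (∗). Call an edge $e=uv$ on $V\setminus V(E)$ *heavy* if $y(e):=y_u+y_v\ge1$. As long as there is an untested heavy edge $e$, test whether $e\in F$. If not, change nothing. If so, then for $W$ disjoint from $V(E+e)$,

$$c_{E+e}(W)\le\max\{c_E(W),\ c_E(W\cup e)-1\}\le y(W)+y(e)-1.$$

Apply (∗) to $c_{E+e}-y$ on $V\setminus V(E+e)$, add the resulting vector to $y$, and put $e$ into $E$. The total of $y$ loses $y(e)$ and gains at most $y(e)-1$, so (4.1) is preserved.

With all choices made by a fixed rule, the possible outcomes partition $\mathcal M$. No component of $y$ ever decreases, so an edge that was found absent is either still heavy or meets $V(E)$. The class with final state $(E,y)$ therefore consists of exactly those $F\supseteq E$ for which $F\setminus E$ has no heavy edge. For such an $F$, any $E'\subseteq E$ and any nonempty $Z\subseteq F\setminus E$, (4.1) gives

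$$\phi(E'\cup Z)\le\max_{E''\subseteq E}\phi(E'')+y(V(Z))-|Z|<\max_{E''\subseteq E}\phi(E'').$$

Thus the core of $F$ is the core of $E$.

It remains to divide this class into boxes. The vector $y$ is a fractional node cover of the heavy edges. By half-integrality [16], they have a fractional node cover $y^*$ with values in $\{0,\frac12,1\}$ and no larger total. Split the class according to the set $E_1$ of edges $e\in F\setminus E$ with $y^*(e)\ge1$. Every heavy edge satisfies $y^*(e)\ge1$. Hence each nonempty piece is the box with fixed edges $E\cup E_1$ in which $A,B,C$ are the remaining nodes with $y^*=1,\frac12,0$ respectively. Its weight is at most $|E|+y^*(V\setminus V(E))\le c_0$. ∎

For the second lemma, let $\Omega$ be a set of at most $\nu^3$ elements. Let $G\subseteq\Omega$ contain each element independently with probability $q=1/(\nu\ln\nu)$. Given a function $g:2^\Omega\to[\nu^{-h-1},2]$, put

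$$\rho(T)=\mathbb E\,g(G\cup T).$$

Fix $\varepsilon>0$. A set $Z\subseteq\Omega\setminus T$ is *critical over $T$* if it is inclusion-minimal with the property

$$|\ln\rho(T\cup Z)-\ln\rho(T)|>\varepsilon|Z|.\tag{4.2}$$

We need the following inequality of Kim and Vu [14]. Let $X$ count the members of a family of $k$-subsets of $\Omega$ that lie in $G$. For $W\subseteq\Omega$, let $\mu_W$ be $q^{k-|W|}$ times the number of members containing $W$. Put $\mu=\max_W\mu_W$ and $\mu'=\max_{W\ne\emptyset}\mu_W$. Then, for fixed $k$ and all $\tau>1$,

$$\Pr\big[\,|X-\mathbb EX|>8^k\sqrt{k!\,\mu\mu'}\;\tau^k\big]=O(|\Omega|^{k-1}e^{-\tau}).\tag{4.3}$$

**Lemma 4.3.** *Fix $h,d\ge1$ and $\varepsilon,\eta>0$. If $\nu$ is large enough, then for all $g$ and $T$ at most $\nu^{(1+\eta)d}$ sets of size $d$ are critical over $T$.*

**Proof:** Suppose not, and put $\Lambda=\nu^{1+\eta/2}$. Then there is a family of more than $\Lambda^d$ critical $d$-sets for which the difference in (4.2) has one and the same sign.

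As is customary in sunflower arguments, take a maximal set $Z_0$ contained in more than $\Lambda^{d-|Z_0|}$ members. The empty set qualifies and no set of size $d$ or more does, so $k=d-|Z_0|\ge1$. Let $\mathcal L$ consist of the sets $Z\setminus Z_0$ for the members $Z\supseteq Z_0$. By maximality, a nonempty set $W$ lies in at most $|\mathcal L|\Lambda^{-|W|}$ members of $\mathcal L$.

For the family $\mathcal L$ we thus have $\mu=\mathbb EX=|\mathcal L|q^k$ and $\mu'\le\mu/(\Lambda q)$. By (4.3) with $\tau=\ln^2\nu$, we have $X/\mu=1+o(1)$ outside an event whose probability is smaller than every fixed power of $1/\nu$. Since $X/\mu\le q^{-k}$ and $\nu^{-h-1}\le g\le2$, that event is negligible, and

$$\frac1{|\mathcal L|}\sum_{L\in\mathcal L}\rho(T\cup Z_0\cup L)=\mathbb E\Big[g(G\cup T\cup Z_0)\,\frac X\mu\Big]=(1+o(1))\,\rho(T\cup Z_0).\tag{4.4}$$

On the other hand, $Z_0$ is a proper subset of a critical set, so it does not satisfy (4.2). The ratios $\rho(T\cup Z_0\cup L)/\rho(T\cup Z_0)$ are therefore all greater than $e^\varepsilon$ or all less than $e^{-\varepsilon}$. This contradicts (4.4). ∎

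**Proof of Theorem 4.1:** Let $m$ be the largest odd integer with $3m\le2h+1$, and put $h'=(3m-1)/2$. Then $h-h'\in\{0,1,2\}$ and $m\ge(2h-3)/3$. Fix $\eta\in(0,1)$, and take $h$ so large that $m+2\le h$ and Theorem 3.1 provides a functional $\Psi$. We show that the slack matrix has nonnegative rank $\Omega(n^\alpha)$, where $\alpha=(1-\eta)^2m$. Since $\eta$ is arbitrary, this suffices. From now on $h$ is fixed and $n\to\infty$.

*Rows and columns.* Let $\nu=\lfloor(n-2)/(4m)\rfloor$. Reserve two disjoint triples. Among the other indices choose disjoint $\nu$-sets $R_v$, $v\in V$, lying in $I$, $J$ or $K$ according as $v$ lies in $V_1$, $V_2$ or $V_3$. The indices left over are *spare*. Each of $I,J,K$ has at least $3m\nu$ of them.

For $u\in\prod_vR_v$, let $Q(u)$ consist of the $3m$ indices $u_v$ together with the $I$- and $J$-indices of the first $h-h'$ reserved triples. Then $Q(u)\in S^h$.

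Let $\Omega$ be the set of pairs of indices from $\bigcup_vR_v$ that lie in different ones of $I,J,K$. For $F\in\mathcal M$, let $F(u)\subseteq\Omega$ be its image under $v\mapsto u_v$.

With each graph $G\subseteq\Omega$ we associate an assignment $x^G$. Take the reserved triples. Complete each isolated edge of $G$ with one spare index, and each remaining element of $\bigcup_vR_v$ with two. Group the unused spare indices into triples arbitrarily. Then $x^G(S(Q(u)))$ equals $h-h'$ plus the number of isolated edges of $G$ with both ends among the $u_v$.

*The factors.* Suppose that

$$h+\sigma-x(S(Q))=\sum_{r=1}^Na_r(Q)b_r(x),\qquad a_r,b_r\ge0,\qquad N\le\nu^\alpha.$$

Scale so that $\max b_r=1$. Then $a_r\le h+1$. Put $g_r(G)=b_r(x^G)+\nu^{-h-1}$, and define $\rho_r$ from $g_r$ as above. With probability $1-O(1/\ln\nu)$, no edge of the random graph $G$ touches any $u_v$. Since also $N\le\nu^h$, we have, uniformly in $u$ and $F$,

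$$\sum_ra_r(Q(u))\,\rho_r(F(u))=h'+\sigma-|F|+o(1)=\ell(F)+o(1).\tag{4.5}$$

*Choice of a row.* Fix $\varepsilon>0$. The *$r$-type* of $u$ is the set of pairs $(F_0,Z)$ of disjoint edge sets such that $F_0\cup Z\in\mathcal M$ and $Z(u)$ is critical over $F_0(u)$ for $g_r$. The number of possible types is a constant $\theta$ depending only on $m$. Call an $r$-type *rare* if fewer than $\nu^{3m-\alpha}$ vectors have it.

Assume, for a contradiction, that $N\le\nu^\alpha/\theta$. Then fewer than $\nu^{3m}$ vectors have a rare $r$-type for some $r$. Fix a vector $u$ that has none.

*Approximation of one factor.* Fix $r$, and let $U$ be uniformly distributed on the vectors with the same $r$-type as $u$. With $H$ denoting entropy to the base $\nu$, define

$$c(W)=\frac{|W|-H(U_v:v\in W)}{1-\eta},\qquad W\subseteq V.$$

This function is supermodular and nondecreasing, and $c(V)\le\alpha/(1-\eta)=(1-\eta)m$.

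Let $(F_0,Z)$ belong to the $r$-type of $u$. By Lemma 4.3, once the coordinates of $U$ on $V(F_0)$ are given, those on $V(Z)$ take at most $\nu^{(1+\eta)|Z|}$ values. Hence

$$c(V(F_0\cup Z))-c(V(F_0))\ge\frac{2|Z|-(1+\eta)|Z|}{1-\eta}=|Z|,$$

that is, $\phi(F_0\cup Z)\ge\phi(F_0)$. This is impossible when $F_0$ is the core of a matching $F$ and $Z$ is a nonempty subset of $F\setminus F_0$.

Write $F^r$ for the core of $F$ with respect to this function $c$. We have shown that no subset of $F(u)\setminus F^r(u)$ is critical over $F^r(u)$. Every set satisfying (4.2) contains a critical set, so

$$|\ln\rho_r(F(u))-\ln\rho_r(F^r(u))|\le\varepsilon h\qquad\forall F\in\mathcal M.\tag{4.6}$$

*The contradiction.* Put

$$\tilde\ell(F)=\sum_ra_r(Q(u))\,\rho_r(F^r(u)).$$

By Lemma 4.2, $\tilde\ell$ is a nonnegative combination of indicators of boxes of weight at most $(1-\eta)m$. Thus $\Psi(\tilde\ell)\ge0$. By (4.5) and (4.6),

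$$\max_F|\tilde\ell(F)-\ell(F)|\le(e^{\varepsilon h}-1)(h+1)+o(1).$$

The functional $\Psi$ depends on neither $\varepsilon$ nor $n$, and $\Psi(\ell)<0$. Choosing $\varepsilon$ small and then $n$ large gives a contradiction. Hence $N>\nu^\alpha/\theta$. ∎

Theorems 2.1 and 4.1 together yield the following.

**Theorem 4.4.** *Let $0<\sigma<\frac12$ and $\delta>0$. For each sufficiently large fixed $h$ and all sufficiently large $n$,*

$$n^{(2/3-\delta)h}\le f(n,h,\sigma)\le n^{(2/3+\delta)h}.\qquad∎$$

## 5. Exact Descriptions

The formulations of Section 2 are free to cut off fractional points that satisfy (1.1), and to retain points that violate it slightly. If neither is allowed, the size must grow like $n^h$ already for the subclass of [2].

**Theorem 5.1.** *Let $h\ge1$, $n\ge4h^2$ and $\bar S^h\subseteq\mathcal Q\subseteq S^1\cup\dots\cup S^h$. Every linear system whose projection equals*

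$$P(\mathcal Q)=\{x\in P:\ x(S(Q))\le(|Q|-1)/2\ \ \forall Q\in\mathcal Q\}$$

*has size at least $2^{-h}\binom{n-1}h-1$.*

We embed the unique disjointness matrix of [10], restricted to rows of cardinality $h$ as in [18]. A related encoding of cuts in fractional matchings appears in [15]. We use the following bound of Kaibel and Weltge [13]. Suppose that a family of pairs $(T,Z)$ of disjoint subsets of a $k$-set satisfies $|T\cap Z'|\ne1$ for any two members $(T,Z)$ and $(T',Z')$. Then it has at most $2^k$ members.

**Proof:** Label each of $I,J,K$ by $0,\dots,n-1$. For $Z\subseteq\{1,\dots,n-1\}$, put $b_i=\mathbf 1[i\in Z]-1/h$ for $i\ge1$, and $b_0=-\sum_{i\ge1}b_i$. Let $p_{ij}$ be the probability distribution on $K$ that is concentrated at $0$ if $b_ib_j>0$ and is uniform on $\{1,\dots,n-1\}$ otherwise.

Start from the point with $x_{iik}=1/n$ for all $i,k$ and all other components zero. For every $i<j$ and every $k$, subtract $\varepsilon|b_ib_j|p_{ij}(k)$ from $x_{iik}$ and $x_{jjk}$, and add the same amount to $x_{ijk}$ and $x_{jik}$. For small $\varepsilon>0$ the resulting point $x^Z$ lies in $P$. By (1.2), it lies in $P(\mathcal Q)$ provided that $x^Z(\mathrm{Odd}(Q))\ge1$ for all $Q\in\mathcal Q$.

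Let $d$ be the number of labels that occur in exactly one of $Q_I$ and $Q_J$, and let $t=|Q_K|\ge1$. Then $d+t$ is odd. If $d+t\ge3$, then at $\varepsilon=0$,

$$x^Z(\mathrm{Odd}(Q))=d+t-2dt/n\ge2,$$

so the inequality holds for small $\varepsilon$. Otherwise $Q_K=\{k\}$, and $Q_I$ and $Q_J$ have the same label set $T$. In that case

$$x^Z(\mathrm{Odd}(Q))=1+2\varepsilon\sum_{i\in T,\ j\notin T}|b_ib_j|\,(1-2p_{ij}(k)).$$

For $k\ne0$, every term of the sum is nonnegative. For $k=0$, the sum equals $-\sum_{i\in T,\,j\notin T}b_ib_j=b(T)^2$. Hence $x^Z\in P(\mathcal Q)$.

Now let $k=0$, and let $T$ be an $h$-subset of $\{1,\dots,n-1\}$. Then $Q\in\bar S^h$, and its slack at $x^Z$ is $\varepsilon(|T\cap Z|-1)^2$. This matrix is positive on $\binom{n-1}h2^{n-1-h}$ disjoint pairs $(T,Z)$ and vanishes when $|T\cap Z|=1$. By the bound of [13], each nonnegative rank-one summand is positive on at most $2^{n-1}$ disjoint pairs. The nonnegative rank is therefore at least $2^{-h}\binom{n-1}h$. ∎

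Two cases are not settled by these results. For $\sigma=0$, Theorem 4.1 applies but Theorem 2.1 does not, so the exponent of $f(n,h,0)$ may exceed $(2/3+o(1))h$. Also, Theorem 4.1 requires $h$ to be large, and it does not determine the exponent for short holes.
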